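# ROBUST ESTIMATION OF GAUSSIAN SPECTRAL TAILS FROM ONE ADVERSARIALLY CONTAMINATED REALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- One realization of a stationary Gaussian field is observed at $n$ well-spread sites in a fixed cube, with nugget standard deviation $\tau$. An adversary who sees the data replaces a fraction $\varepsilon$ of them. Put $\Lambda=\log(e+\min(n,1/\tau))$. For a compact anisotropic Matérn family in any dimension, we prove that the minimax error has order $\varepsilon/\Lambda$ for the scale and anisotropy of the spectral tail, and order $\varepsilon/\Lambda^2$ for the smoothness. This holds for large $\Lambda$ and $e^{-c\Lambda}\le\varepsilon\le\varepsilon_0<1/2$. Thus, unlike for independent data, consistent estimation is possible with a fixed fraction $0<\varepsilon<1/2$ of arbitrary outliers, and it is possible exactly when $\tau\to0$. We also prove a dichotomy for spectral densities of power-law order whose ratio is eventually radial and monotone. When $\tau\to0$, they are distinguishable either at every $\varepsilon<1/2$ or at no $\varepsilon>0$, according to an integral test. For a smaller range of $\varepsilon$, an estimator built from bins, medians and $L_1$ fits attains the Matérn rates up to a factor $\log(\Lambda/\varepsilon)$.

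**Key-Words:**

- *infill asymptotics; adversarial contamination; Matérn covariance; microergodic parameter; minimax rate; coupling.*

## 1. INTRODUCTION

Let $D=[0,1]^d$ and consider the spatial model

$$Z_i=\mu(s_i)+Y(s_i)+\tau e_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mu$ is a smooth trend, $Y$ is a centered stationary Gaussian field, and the $e_i$ are independent standard normal errors, independent of $Y$. We observe an *$\varepsilon$-contamination* $Z^*$ of $Z$, meaning any random vector that differs from $Z$ in at most $\varepsilon n$ coordinates. Both the positions and the new values may depend on all of the data. Isolated outliers, contaminated regions and patches taken from another field are all allowed.

Jelsema, Paul and McKean [14] proposed a robust version of the binned covariance estimator used in fixed rank kriging (Cressie and Johannesson [6]). It combines median absolute deviations with an $L_1$ fit. Their infill consistency theorem assumes that dependence decays geometrically in the index of the observations within a bin, which fails when a fixed continuous field is sampled ever more densely. It also does not quantify the effect of outliers. This leaves the question behind their work: *what can be learned about the covariance from one densely sampled realization, when a fixed fraction of it is wrong?*

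For clean data, the theory rests on equivalence and orthogonality of Gaussian measures (Skorokhod and Yadrenko [20], Stein [21], Zhang [23]). The tail of the spectral density can be estimated, and this tail governs the asymptotic behavior of kriging. Simas and Wallin [19] obtain nearly root-$n$ likelihood theory for it on grids, and Tang *et al.* [22] treat models with a nugget.

For contaminated data, robust variogram estimators limit the bias (Cressie and Hawkins [5], Genton [9], Gierse and Fried [10]). Recent consistency results for high-frequency observations assume finitely many jumps and spikes (Eguchi and Masuda [8]) or perturbations that are negligible on average (González Cázares and Jaramillo [11]). For independent Gaussian observations some restriction is necessary, since an error of order $\varepsilon$ persists at every sample size (Huber [12], Chen *et al.* [3]). A logarithmic improvement is known when the outliers are only mean shifts (Kotekal and Gao [15]). We know of no earlier consistency theorem for (1.1) that allows a positive fraction of arbitrary replacements.

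We show that spatial dependence removes this floor when the nugget vanishes. The data contain about

$$\Lambda=\log\big(e+\min(n,1/\tau)\big)$$

usable resolutions. To imitate a relative change $\delta$ in the variance, the adversary has to spend a fraction of order $\delta$ of the sites at each resolution. The same sites cannot serve at many resolutions, so the total cost has order $\delta\Lambda$. We prove this in both directions. The results are matching minimax bounds for the Matérn family and an integral test that takes the place of Gaussian orthogonality under contamination.

Section 2 describes a simple two-stage estimator. Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

## 2. ROBUST ESTIMATION AND FITTING

Write $Y_f$ for the field with covariance $\int e^{i\lambda\cdot(s-s')}f(\lambda)\,d\lambda$. The geometrically anisotropic Matérn family is

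$$f_\theta(\lambda)=(\kappa+\lambda^{\mathsf T}G\lambda)^{-\nu-d/2},\qquad \theta=(\nu,G,\kappa).$$

Fix $0<\nu_-<\nu_+$ and $K_0>1$. The set $\Theta$ consists of those $\theta$ for which $\nu\in[\nu_-,\nu_+]$, and for which $\kappa$ and the eigenvalues of the symmetric matrix $G$ lie in $[1/K_0,K_0]$. The pair $(\nu,G)$ determines the spectral tail. In the isotropic case with known $\nu$, the matrix $G$ is a reparametrization of the usual microergodic parameter.

Fix an integer $k>\nu_++d/2+2$. A *bin of level $j$* is a dyadic subcube of $D$ of side $2^{-j}$. Its *core* is the concentric cube of half that side. For $|h|=1/(4k)$, put

$$\Delta_{j,h}x(s)=\sum_{i=0}^k(-1)^i\binom ki x(s+i2^{-j}h).$$

This difference annihilates polynomials of degree less than $k$. If $s$ is in the core of a bin of level $j$, it uses only points of that bin. Part 6 of the Appendix shows that $\sigma_j^2(h)=\operatorname{Var}\Delta_{j,h}Y_{f_\theta}(s)$ satisfies

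$$\log\sigma_j^2(h)=\log V(\nu,G,h)-j\nu\log4+O(4^{-j}), \tag{2.1}$$

where

$$V(\nu,G,h)=I(\nu)\det(G)^{-1/2}(h^{\mathsf T}G^{-1}h)^\nu,\qquad I(\nu)=\int|e^{i\xi_1}-1|^{2k}|\xi|^{-2\nu-d}d\xi .$$

Regression on such increments is classical (Istas and Lang [13]), and bin medians at several resolutions appear in Donoho and Yu [7]. We combine these with the two-stage design of [14].

### 2.1. Estimation stage

Partition $D$ into cells $D_1,\dots,D_n$ of volume $1/n$, with $D_i$ near $s_i$ as in Assumption 1 below. On a grid these are the pixels. For $z\in\mathbb R^n$, let $\bar z$ be the function equal to $z_i$ on $D_i$.

Put $q=\lfloor\nu_+\rfloor$, and let $J$ and $r$ be integer tuning parameters. Fix a finite set $\mathcal H$ of vectors of length $1/(4k)$ such that the values $h^{\mathsf T}Hh$, $h\in\mathcal H$, determine any symmetric matrix $H$. For each integer $j\in[J/4,J/2]$ and each $h\in\mathcal H$, proceed as follows.

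1. On every bin of level $j+r$, fit a polynomial of degree at most $q$ to $\bar Z^*$ in $L_1$. Call the resulting piecewise polynomial $\hat X_j$. For $q=0$ the fits are bin medians.
2. For every bin $P$ of level $j-r$, take the median of $|\Delta_{j,h}\hat X_j(s)|$ over $s\in P^\circ$, the union of the cores of the level-$j$ bins in $P$.
3. Take the median of these numbers over $P$ and divide by the upper quartile of $N(0,1)$. Call the result $\hat\sigma_j(h)$.

### 2.2. Fitting stage

For each $h$, fit a line in $j$ to $\log\hat\sigma_j^2(h)$ by least absolute deviations, using the response $0$ if $\hat\sigma_j(h)=0$. Divide one of the slopes by $-\log4$ and project onto $[\nu_-,\nu_+]$ to obtain $\hat\nu$. Let $\hat G$ minimize, over admissible $G$, the largest absolute difference between $\log V(\hat\nu,G,h)$ and the intercept for $h$.

## 3. ASYMPTOTIC PROPERTIES

We use the following assumptions, with fixed $\beta\in(0,1)$ and $K\ge2$.

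1. The cells satisfy $\sum_i\int_{D_i}|s-s_i|\,ds\le Kn^{-\beta}$, and the sites $s_i\in D$ are at least $n^{-1/\beta}$ apart.
2. The trend is unknown and has Sobolev norm $\|\mu\|_{H^k(\mathbb R^d)}\le K$.
3. The spectral density belongs to the class $\mathcal F$ of even measurable $f$ such that, for some $\nu_f\in[\nu_-,\nu_+]$,
$$K^{-1}\le f(\lambda)(1+|\lambda|^2)^{\nu_f+d/2}\le K\quad\text{for all }\lambda .$$

For suitable constants, regular grids satisfy Assumption 1, and independent uniform sites do so with probability tending to one. We take $K$ large enough that $f_\theta\in\mathcal F$ for all $\theta\in\Theta$. Procedures may use $\varepsilon$, $\tau$ and the fixed constants. The letters $c,C$ denote positive constants depending only on quantities declared fixed.

**Theorem 3.1.** *Assume 1 and 2, let $Y=Y_{f_\theta}$ with $\theta\in\Theta$, and fix $\varepsilon_0<1/2$.*

*(a) If $\Lambda\ge C$ and $e^{-c\Lambda}\le\varepsilon\le\varepsilon_0$, there is an estimator such that, for every $\theta$, every trend and every $\varepsilon$-contamination,*

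$$\|\hat G-G\|\le C\frac{\varepsilon}{\Lambda}\qquad\text{and}\qquad|\hat\nu-\nu|\le C\frac{\varepsilon}{\Lambda^2}$$

*with probability at least $1-Ce^{-c\Lambda}$.*

*(b) Let $n$, $\tau\ge0$ and $\varepsilon\in(0,1/2]$ be arbitrary. For every estimator of $G$, there are $\theta$ and an $\varepsilon$-contamination for which $\|\hat G-G\|\ge c\varepsilon/\Lambda$ with probability at least $1/3$. The same holds for $|\hat\nu-\nu|\ge c\varepsilon/\Lambda^2$. Each bound holds even if the trend and the other parameters are known.*

For fixed $\varepsilon\in(0,1/2)$, it follows that $(\nu,G)$ has a uniformly consistent estimator if and only if $\tau=\tau_n\to0$. Without a nugget the rates are $\varepsilon/\log n$ and $\varepsilon/(\log n)^2$. The threshold $1/2$ cannot be raised, since half of one realization can be joined to half of another.

We next leave the parametric family. Call $f,g\in\mathcal F$ *distinguishable at level $\varepsilon$* if some sequence of tests between them has both error probabilities tending to zero, uniformly over trends and $\varepsilon$-contaminations. Put $\nu=\min(\nu_f,\nu_g)$ and $t_j=2^{-j\nu}$. For $j\ge1$, define

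$$v_j=t_j^{-2}\max_{|h|=1/(4k)}\big|\operatorname{Var}\Delta_{j,h}Y_f(s)-\operatorname{Var}\Delta_{j,h}Y_g(s)\big|,$$

$$w_j^2=t_j^{-2}\int\min(1,|2^{-j}\lambda|)^{2k}\big(\sqrt f-\sqrt g\big)^2d\lambda ,$$

and let $w_0=\|\sqrt f-\sqrt g\|_2$. These are the relative discrepancies of the variograms and of the spectra at resolution $j$. Both are at most $C$.

**Theorem 3.2.** *Assume 1 and 2, and let $f,g\in\mathcal F$.*

*(a) If $\sum_jw_j<\infty$, then $f$ and $g$ are distinguishable at no level $\varepsilon>0$, whatever the sequence $\tau_n$.*

*(b) Suppose that $\tau_n\to0$, that $\sum_jw_j=\infty$, and that*

$$\limsup_{J\to\infty}\ \sum_{j=1}^Jv_j\Big/\sum_{j=1}^Jw_j>0. \tag{3.1}$$

*Then $f$ and $g$ are distinguishable at every level $\varepsilon<1/2$.*

*(c) Suppose that $\tau_n\to0$ and that $g(\lambda)/f(\lambda)=\varrho(|\lambda|)$ for $|\lambda|\ge T>0$, with $\varrho$ monotone. If*

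$$\int_T^\infty|\log\varrho(x)|\,\frac{dx}{x}=\infty,$$

*then $f$ and $g$ are distinguishable at every level $\varepsilon<1/2$. Otherwise they are distinguishable at no positive level.*

For example, the ratio $\varrho(x)=1+(\log x)^{-a}$, $a>0$, can be detected under contamination exactly when $a\le1$. Also, two Matérn densities that differ only in $\kappa$ have $w_j=O(4^{-j})$. Hence $\kappa$ is never consistently estimable at a fixed $\varepsilon>0$, although it is from clean grid data when $d\ge5$ (Anderes [1]).

The last theorem concerns the estimator of Section 2. Let $C_q$ be the smallest constant such that $\sup_D|p|\le C_q\int_D|p|$ for all polynomials of degree at most $q$. It equals $1$ when $q=0$.

**Theorem 3.3.** *In the setting of Theorem 3.1, fix $\varepsilon_1<1/(4C_q)$. Take*

$$J=\Big\lfloor\frac{\beta\min(\nu_-,1)}{8\nu_+}\Lambda\Big\rfloor,\qquad r=\lceil A\log(\Lambda/\varepsilon)\rceil, \tag{3.2}$$

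*where $A$ is a sufficiently large fixed constant. If $\Lambda\ge C$ and $e^{-c\Lambda}\le\varepsilon\le\varepsilon_1$, the estimator of Section 2 satisfies*

$$\|\hat G-G\|+\Lambda|\hat\nu-\nu|\le C\,\frac{\varepsilon\log(\Lambda/\varepsilon)}{\Lambda}$$

*with probability at least $1-Ce^{-c\Lambda}$, for every $\theta$, trend and $\varepsilon$-contamination.*

When $\nu_+<1$, which covers the exponential covariance, this allows every fixed $\varepsilon<1/4$. All our positive results use the errors only through $E|e_i|\le1$, so they remain true for skewed or dependent errors.

## 4. CONCLUSIONS AND DISCUSSION

Dependence across resolutions gives a protection against outliers that independent data do not have. The protection is logarithmic, and by Theorem 3.1 no method can improve its order. A fixed nugget caps it. In that case no estimator of the Matérn tail is consistent under a fixed fraction of adversarial outliers.

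The results have limits. The optimal estimator uses a search over pairwise tests and is not proposed for computation. The estimator of Section 2 is explicit, but its guarantee is weaker and we have not studied it numerically. We do not determine the minimax rate for $\varepsilon<e^{-c\Lambda}$. Theorem 3.2 leaves open the pairs for which $\sum w_j=\infty$ and (3.1) fails.

## A. APPENDIX – Proofs of Theorems 3.1–3.3

Part 1 collects preliminary facts. Parts 2 and 3 prove the impossibility results by coupling. Part 4 contains the main construction, which shows that discrepancies at different resolutions add. Parts 5 and 6 turn it into tests and estimators, and Part 7 treats the estimator of Section 2.

### Part 1: Preliminaries

We use continuous versions of all fields. Put $c_1=\min(\nu_-,1)/4$. Let $\Pi$ be the polynomials of degree less than $k$. For a bin $Q$, let $R_Qx$ be $x$ minus its $L_2(Q)$ projection on $\Pi$.

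Fix a compactly supported orthonormal wavelet basis $(\psi_\alpha)$ of $L_2(\mathbb R^d)$. Write $|\alpha|\ge0$ for the level, with the scaling functions included in level $0$. With enough smoothness and vanishing moments (Meyer [18]),

$$\|x\|_{H^\sigma}^2\asymp\sum_\alpha4^{|\alpha|\sigma}\langle x,\psi_\alpha\rangle^2\qquad\text{for }|\sigma|\le k, \tag{A.1}$$

and $|\hat\psi_\alpha(\lambda)|\le C2^{-jd/2}\min(1,|2^{-j}\lambda|)^k$ for $|\alpha|=j\ge1$.

Driving $Y_f$ and $Y_g$ by the same spectral white noise gives the *synchronous coupling*. Under it, $Y_f-Y_g$ has spectral density $(\sqrt f-\sqrt g)^2$.

**Lemma A.1.** *Let $f\in\mathcal F$, $\nu\in[\nu_-,\nu_f]$ and $t_j=2^{-j\nu}$. Let $Q$ be a bin of level $j$.*

*(i) If a centered stationary field $U$ has spectral density $\phi$, then $E(R_QU(s))^2\le C\int\min(1,|2^{-j}\lambda|)^{2k}\phi\,d\lambda$ for $s\in Q$.*

*(ii) $\Pr(\sup_Q|R_QY_f|>zt_j)\le Ce^{-cz^2}$. This also holds with $\Pi$ replaced by the polynomials of degree at most $q$.*

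*(iii) Let $Q$ range over $N$ distinct bins of level $j$. Let $\Phi_Q$ be Borel functions on $C(Q)$, invariant under addition of elements of $\Pi$, each with range in an interval of length one. Then*

$$\Pr\Big(\Big|\frac1N\sum_Q\big(\Phi_Q(Y_f)-E\Phi_Q(Y_f)\big)\Big|>\eta\Big)\le2e^{-cN\eta^2}.$$

*(iv) $\Pr(\mu+Y_f\in\mathcal A)\le C\Pr(Y_f\in\mathcal A)^{1/2}$ for Borel $\mathcal A\subset C(D)$.*

*Proof.* Rescale $Q$ to the unit cube and put $\xi=2^{-j}\lambda$. By Taylor's theorem, $R_Qe^{i\lambda\cdot s}$ has supremum at most $C\min(1,|\xi|)^k$, which gives (i). Its Hölder norm of order $c_1$ is at most $C\min(|\xi|^k,|\xi|^{c_1})$. The square of this bound has integral at most $Ct_j^2$ against $f$. Dudley's bound and Gaussian concentration give (ii). The argument also works with $q+1>\nu_+$ in place of $k$.

For (iii), put $\bar\nu=\nu_f+d/2$. For a finite signed measure $\pi$, we have $\operatorname{Var}\int Y_f\,d\pi\asymp\|\pi\|^2_{H^{-\bar\nu}}$. We claim that measures $\pi_Q$ supported on $Q$ and annihilating $\Pi$ satisfy

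$$\Big\|\sum_Q\pi_Q\Big\|_{H^{-\bar\nu}}^2\le C\sum_Q\|\pi_Q\|_{H^{-\bar\nu}}^2. \tag{A.2}$$

Let $\|x\|_{H^{\bar\nu}}\le1$. Split its wavelet series as $x'+x''$, with levels below $j$ in $x'$. Let $x''_Q$ collect the terms of $x''$ whose supports meet $Q$. Each term meets boundedly many bins, so $\sum_Q\|x''_Q\|^2_{H^{\bar\nu}}\le C$.

Let $p_Q\in\Pi$ be the Bramble–Hilbert approximation of $x'$ on the concentric triple $3Q$. Multiply $x'-p_Q$ by a rescaled smooth cutoff that equals one on $Q$ and is supported in $3Q$, and call the product $x'_Q$. Then

$$\|x'_Q\|_2\le C2^{-jk}\|x'\|_{H^k(3Q)},\qquad\|x'_Q\|_{H^k}\le C\|x'\|_{H^k(3Q)}.$$

Interpolation and (A.1) give $\sum_Q\|x'_Q\|_{H^{\bar\nu}}^2\le C4^{-j(k-\bar\nu)}\|x'\|_{H^k}^2\le C$. Since $\int x\,d\pi_Q=\int(x'_Q+x''_Q)\,d\pi_Q$, the Cauchy–Schwarz inequality proves (A.2).

Thus the covariance matrix of any finite set of values of the processes $R_QY_f$ is at most $C$ times its block diagonal part. Chen, Dafnis and Paouris [4, Theorem 1] prove that, for centered jointly Gaussian blocks with this property, nonnegative functions $F_Q$ of the separate blocks satisfy $E\prod F_Q\le\prod(EF_Q^C)^{1/C}$. By martingale convergence this applies to $F_Q=\exp\{z(\Phi_Q-E\Phi_Q)\}$. Hoeffding's lemma and Chernoff's bound give (iii).

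The Cameron–Martin norm of $\mu$ is bounded by Assumptions 2 and 3. The Cameron–Martin formula and the Cauchy–Schwarz inequality give (iv). □

**Lemma A.2.** *Let $P$ be a cube, $t>0$ and $0<\eta\le1/16$. If $\sup_P|R_Pu|\le2\eta t$ and $\sup_P|u|\ge\sqrt\eta\,t$, then $|u|\ge\eta t$ outside a fraction $C\eta^{1/(2k)}$ of $P$.*

*Proof.* The polynomial $p=u-R_Pu$ has $\sup_P|p|\ge\sqrt\eta\,t/2$. On $W=\{|u|<\eta t\}$ we have $|p|\le3\eta t$. Now apply the Remez inequality $\sup_P|p|\le(4d|P|/|W|)^k\sup_W|p|$ of Brudnyi and Ganzburg [2]. □

### Part 2: A coupling

**Proposition A.3.** *Let $f,g\in\mathcal F$ with $\nu_f=\nu_g$. There is a coupling for which*

$$\sup_{s\in D}\Pr\big(Y_f(s)\ne Y_g(s)\big)\le C\sum_{j\ge0}w_j .$$

*If $\sum_j2^{jd}w_j^2<\infty$, the two laws on $C(D)$ are equivalent.*

*Proof.* Put $\bar\nu=\nu_f+d/2$. Keep the wavelets whose supports meet $[0,2]^d$. At level $j$ there are at most $C2^{jd}$ of them, each with support of volume at most $C2^{-jd}$. The coefficients $2^{|\alpha|\bar\nu}\langle Y,\psi_\alpha\rangle$ determine $Y$ on $[0,2]^d$ through its wavelet series, which converges uniformly there when summed by levels.

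By (A.1), the covariance operators $\Gamma_f,\Gamma_g$ of these coefficients lie between $c_*I$ and $CI$ on $\ell_2$, for a constant $c_*>0$. With $u_\alpha=2^{|\alpha|\bar\nu}\hat\psi_\alpha\sqrt f$, the difference $\Xi=\Gamma_g-\Gamma_f$ has entries $\int u_\alpha\overline{u_{\alpha'}}(g/f-1)\,d\lambda$. The Gram operator of $(u_\alpha)$ is $\Gamma_f$, which is bounded. Hence column $\alpha$ of $\Xi$ has norm at most

$$C\|(g/f-1)u_\alpha\|_2\le Cw_{|\alpha|},$$

where we used $|g-f|/\sqrt f\le C|\sqrt g-\sqrt f|$. The restriction of $\Xi$ to levels at most $j$ therefore has squared Hilbert–Schmidt norm at most $C\sum_{i\le j}2^{id}w_i^2$. The equivalence statement follows from the Feldman–Hájek theorem.

Choose an integer $M\le C$ with $\|\Xi\|/M\le c_*/2$. We couple $\xi\sim N(0,c_*I)$ and $\xi'\sim N(0,c_*I+\Xi/M)$ by the method of Marton [16]. Order the coordinates by level. At each step, maximally couple $N(0,c_*)$ with the conditional law of the next coordinate of $\xi'$. Pinsker's inequality, the chain rule and the formula for Gaussian relative entropy give

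$$\sum_{|\alpha|\le j}\Pr(\xi_\alpha\ne\xi'_\alpha)^2\le C\sum_{i\le j}2^{id}w_i^2 .$$

By the Cauchy–Schwarz inequality, the supports of the wavelets with unequal coefficients have expected total volume at most

$$C\sum_j2^{-jd/2}\sum_{i\le j}2^{id/2}w_i\le C\sum_iw_i .$$

For $0\le l<M$, add to both sequences the same independent Gaussian sequence with covariance $\Gamma_f+l\Xi/M-c_*I$. Gluing these $M$ couplings gives versions of $Y_f$ and $Y_g$ that differ on a subset of $[0,2]^d$ of expected volume at most $C\sum w_i$. Finally, translate both fields by the same independent uniform vector in $D$. Stationarity preserves their laws on $D$, and the volume bound becomes the stated pointwise bound. □

### Part 3: The impossibility results

Suppose two data vectors $Z,Z'$ are coupled. An adversary who sees $Z$ can draw $Z'$ from its conditional law and report it whenever the two differ in at most $\varepsilon n$ places. If the expected fraction of differences is at most $\varepsilon/10$, this happens with probability at least $9/10$. We take $\mu=0$ in this part.

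*Proof of Theorem 3.2(a).* If $\nu_f\ne\nu_g$, then $w_j\ge c$ for large $j$. Hence $\nu_f=\nu_g$. Let $\tilde f$ equal $f$ on $\{|\lambda|\le T\}$ and $g$ elsewhere. By dominated convergence, $\sum_jw_j(f,\tilde f)\to0$ as $T\to\infty$. For large fixed $T$, Proposition A.3 therefore lets the adversary turn data from $f$ into data from $\tilde f$ with probability at least $9/10$.

Also $w_j(\tilde f,g)\le C_T2^{-j(k-\nu)}$, so $\tilde f$ and $g$ give equivalent laws. A test whose error tends to zero on clean data from $g$ must then choose $g$, with probability tending to one, on clean data from $\tilde f$. Its worst error under $f$ is at least $9/10-o(1)$. □

*Proof of Theorem 3.1(b).* Let $\delta=c'\varepsilon/\Lambda$, where the small constant $c'$ is chosen last. Let $f$ correspond to $(\nu_-,I,1)$. Let $g$ correspond to either $(\nu_-,(1+\delta)I,1)$ or $(\nu_-+\delta/\Lambda,I,1)$. In both cases $g\le f$ and

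$$\sqrt f-\sqrt g\le C\delta\big(1+\Lambda^{-1}\log(2+|\lambda|)\big)\sqrt f .$$

Put $T=e^{C'\Lambda}$. Let $\tilde f$ equal $g$ on $\{|\lambda|\le T\}$ and $f$ elsewhere. Then $f/2\le\tilde f\le f$ and $w_j(f,\tilde f)\le C\delta\min(1,2^{-j}T)^{k-\nu_-}$. Proposition A.3 couples the data from $f$ and $\tilde f$ with expected fraction of differences at most $C\delta\Lambda$, where $C$ depends on $C'$.

To pass from $\tilde f$ to $g$, take $\phi=c(1+|\lambda|^2)^{-k}\le\min(\tilde f,g)/2$. We have

$$\operatorname{Var}\sum_ia_iY_\phi(s_i)\asymp\Big\|\sum_ia_i\delta_{s_i}\Big\|_{H^{-k}}^2\ge cn^{-2k/\beta}|a|^2,$$

as is seen by testing against disjoint bumps of heights $a_i$ and radius $n^{-1/\beta}/2$. So the field $Y_\phi$ and the nugget together contain an independent $N(0,\tau_*^2I_n)$ component, with $\tau_*^2=\tau^2+cn^{-2k/\beta}\ge e^{-C\Lambda}$.

Couple the fields with densities $\tilde f-\phi$ and $g-\phi$ synchronously. At each site their difference has standard deviation at most $\sqrt2\|\sqrt{\tilde f}-\sqrt g\|_2\le C\delta T^{-\nu_-/2}$. Given all other components, use the $N(0,\tau_*^2I_n)$ component to couple the observations maximally at each site. The probability of a difference is at most $C\delta T^{-\nu_-/2}/\tau_*\le C\delta$, provided $C'$ is large.

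After gluing, the expected fraction of differences is at most $C\delta\Lambda\le\varepsilon/10$. Every test between $f$ and $g$ thus has worst-case errors summing to at least $9/10$. Apply this to the test that chooses the parameter nearer to the estimate. □

### Part 4: Adding discrepancies across resolutions

Fix $f,g\in\mathcal F$, with $t_j,v_j,w_j$ as in Section 3. For a bin $Q$, define

$$\rho_{Q,b}(u)=\frac1{|Q|}\int_Q\min(1,|u|/t_b).$$

The function $\rho_{Q,b}(x-y)$ is a metric. It increases with $b$ and is at most the fraction of $Q$ on which $x\ne y$.

Let $Q=[0,2^{-a}]^d$ and $1\le a\le b$. An *$(a,b)$-statistic with constant $L$* is a function $\Phi$ on $C(Q)$ that is invariant under addition of elements of $\Pi$ and satisfies

$$|\Phi(x)-\Phi(y)|\le L\rho_{Q,b}(x-y).$$

Its range lies in an interval of length $L$. Its *gain* is $E\Phi(Y_g)-E\Phi(Y_f)$. For a bin $P$ of level at most $a$, let $\Phi_P$ be the average of the translates of $\Phi$ over the level-$a$ bins in $P$. Averaging produces an $(a',b')$-statistic with the same constant and gain whenever $a'\le a$ and $b'\ge b$. Write $v(S)=\sum_{j\in S}v_j$.

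**Proposition A.4.** *For each $B\ge1$ there is $c_B\in(0,1)$ with the following property. If $\mathcal J\subset[a,b]$ is a set of integers on which $w_j\le Bv_j$, then there is an $(a,b)$-statistic with constant $1$ and gain at least $c_B\min(1,v(\mathcal J))$.*

Simply summing one statistic for each level would add the constants as well as the gains. The proof arranges for only the gains to add.

*Proof. Step 1: one level.* Let $h$ attain the maximum in $v_j$. Average $\cos(\Delta_{j,h}x(s)/t_j)$ over the core of $[0,2^{-j}]^d$. This is a $(j,j)$-statistic with constant at most $2^{k+d+1}$. Its mean is $\exp(-\tfrac12t_j^{-2}\operatorname{Var}\Delta_{j,h}Y)$, and the exponent is bounded under both laws. A bounded multiple of it therefore has gain exactly $v_j$ and constant at most some fixed $L_0\ge1$.

*Step 2: merging.* Let $\Phi'$ be an $(a,b')$-statistic and $\Phi''$ an $(a'',b)$-statistic. Let their constants be $L',L''$ and their gains $m',m''\ge0$. Suppose $a''-b'\ge2r$ for a large integer $r$, and put $\eta=2^{-c_1r}$. We construct an $(a,b)$-statistic whose constant $L$ and gain $m$ satisfy

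$$L=(1+C\eta^{1/(2k)})\max(L'+m'',L''), \tag{A.3}$$

$$|m-m'-m''|\le CL\,2^{C(b-a)}e^{-c/\eta^2}w_a. \tag{A.4}$$

Divide $Q=[0,2^{-a}]^d$ into bins $P$ of level $b'+r$. Let $\mathcal G$ be the set of $x\in C(Q)$ such that, for every $P$,

$$\sup_P|R_Px|\le\eta t_{b'},\qquad E\Phi''(Y_f)-\eta L''\le\Phi''_P(x)\le E\Phi''(Y_g)+\eta L''.$$

We have $\eta t_{b'}/t_{b'+r}\ge1/\eta$, and each $P$ contains at least $2^r\ge\eta^{-4}$ bins of level $a''$. By Lemma A.1(ii) and (iii), under either law,

$$\Pr(Y\notin\mathcal G)\le C2^{d(b-a)}e^{-c/\eta^2}. \tag{A.5}$$

If $\mathcal G$ is empty, the zero statistic satisfies (A.4), by (A.5) and the coupling estimate at the end of this step. Assume now that $\mathcal G$ is nonempty.

Put $\Psi=\Phi'+\Phi''_Q$. For $x,y\in\mathcal G$ and $u=x-y$, the difference $|\Psi(x)-\Psi(y)|$ is at most the average over $P$ of

$$L'\rho_{P,b'}(u)+|\Phi''_P(x)-\Phi''_P(y)|. \tag{A.6}$$

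Note that $t_b\le\eta t_{b'}$. There are two cases.

- Suppose $\sup_P|u|<\sqrt\eta\,t_{b'}$. Then $\rho_{P,b'}(u)\le\sqrt\eta\,\rho_{P,b}(u)$. So (A.6) is at most $(\sqrt\eta L'+L'')\rho_{P,b}(u)$.
- Otherwise, Lemma A.2 gives $\rho_{P,b}(u)\ge1-C\eta^{1/(2k)}$. By the definition of $\mathcal G$, (A.6) is at most $L'+m''+2\eta L''$.

In both cases (A.6) is at most $L\rho_{P,b}(u)$, with $L$ as in (A.3). Hence $\Psi$ is $L$-Lipschitz on $\mathcal G$. Take its McShane extension [17],

$$\Phi(x)=\inf_{y\in\mathcal G}\{\Psi(y)+L\rho_{Q,b}(x-y)\}.$$

This is $L$-Lipschitz and equals $\Psi$ on $\mathcal G$. It is invariant under $\Pi$ because $\mathcal G$ and $\Psi$ are.

The function $\Phi-\Psi$ is $3L$-Lipschitz, invariant under $\Pi$ and zero on $\mathcal G$. Under the synchronous coupling, therefore,

$$|m-m'-m''|\le\frac{3L}{t_b}\,E\Big[\mathbf 1\{Y_f\notin\mathcal G\text{ or }Y_g\notin\mathcal G\}\frac1{|Q|}\int_Q|R_Q(Y_f-Y_g)|\Big].$$

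By Lemma A.1(i), the spatial average has second moment at most $Ct_a^2w_a^2$. The Cauchy–Schwarz inequality and (A.5) give (A.4).

*Step 3: iteration.* Define sets of integers by $\mathcal C_0=\{0\}$ and

$$\mathcal C_l=\mathcal C_{l-1}\cup(\mathcal C_{l-1}+M_{l-1}+2rl),\qquad M_l=\max\mathcal C_l .$$

Then $\mathcal C_l$ has $2^l$ elements, and $M_l=2M_{l-1}+2rl\le4r2^l$. At stage $l$ we shall use Step 2 with $rl$ in place of $r$. Put

$$\chi_l=\prod_{i=1}^l\big(1+C2^{-c_1ri/(2k)}\big),\qquad\vartheta_l=\exp\big(Cr2^l-c4^{c_1rl}\big).$$

Choose $r$, depending on $B$, so large that $\chi_l\le2$ for all $l$ and $B\sum_{l\ge1}\vartheta_l\le1/2$.

We claim that every nonempty $S\subset\mathcal J$ contained in a translate of $\mathcal C_l$ has a $(\min S,\max S)$-statistic with constant $\chi_l(L_0+2v(S))$, whose gain satisfies

$$|m-v(S)|\le Bv(S)\sum_{i=1}^l\vartheta_i\le v(S)/2 .$$

For $l=0$ this is Step 1. For $l\ge1$, split $S$ into its parts $S',S''$ in the two halves of the translate. If one is empty, the induction hypothesis suffices. Otherwise, merge their statistics. Since $0\le m''\le2v(S'')$, formula (A.3) gives the claimed constant, which is at most $C2^l$. The error (A.4) is then at most $\vartheta_lw_{\min S}\le B\vartheta_lv(S)$. This proves the claim.

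Finally, take $2^l\ge b-a+1$, with $[a,b]$ as in the proposition. At most $(4r+1)2^l$ translates of $\mathcal C_l$ meet $[a,b]$, and each integer belongs to $2^l$ translates. Some translate therefore meets $\mathcal J$ in a set $S$ with $v(S)\ge v(\mathcal J)/(4r+1)$. Dividing its statistic by its constant leaves a gain of at least $v(S)/(4L_0+8v(S))$. □

### Part 5: Separation up to one half

**Proposition A.5.** *Fix $\alpha\in(0,1)$ and $N\ge1$. There is $c_2>0$ such that the following holds for large $p_1$. Let*

$$p_1<a_1\le b_1<p_2<\dots<a_N\le b_N<p_{N+1}$$

*be integers with $a_i-p_i\ge\alpha p_i$ and $p_{i+1}-b_i\ge\alpha p_{i+1}$. Suppose that for each $i$ there is an $(a_i,b_i)$-statistic $\Phi^i$ with constant $1$ and gain at least $\gamma\ge2^{-c_2p_1}$. Then there are sets $\mathcal A_f,\mathcal A_g\subset C(D)$, not depending on $\mu$, which contain $\mu+Y_f$ and $\mu+Y_g$, respectively, with probability at least $1-\exp(-2^{c_2p_1})$. For all $x\in\mathcal A_f$ and $y\in\mathcal A_g$,*

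$$\rho_{D,p_{N+1}}(x-y)\ge(1-2^{-c_2p_1})\big(1-(1-\gamma/4)^N\big). \tag{A.7}$$

*Proof.* Put $\eta_i=2^{-c_1\alpha p_{i+1}}$. Let $\mathcal A_f$ consist of those $x$ for which, for every $i$,

- $|\Phi^i_P(x)-E\Phi^i(Y_f)|\le\gamma/4$ for all bins $P$ of level $p_i$;
- $\sup_{P'}|R_{P'}x|\le\eta_it_{b_i}$ for all bins $P'$ of level $p_{i+1}$.

Define $\mathcal A_g$ in the same way. Without the trend, Lemma A.1 bounds each failure probability by

$$C\sum_i\Big(2^{dp_i}\exp(-c\gamma^22^{\alpha p_i})+2^{dp_{i+1}}\exp(-c/\eta_i^2)\Big).$$

With Lemma A.1(iv), this gives the stated probability when $c_2$ is small. We may also assume $\sqrt{\eta_i}\le\gamma/4$.

Let $u=x-y$. On every bin $P$ of level $p_i$ we have $\rho_{P,b_i}(u)\ge\gamma/2$. Hence $|u|\ge\gamma t_{b_i}/4$ on at least a fraction $\gamma/4$ of $P$. Mark a bin $P'$ of level $p_{i+1}$ if $\sup_{P'}|u|\ge\sqrt{\eta_i}\,t_{b_i}$. These marked bins cover at least a fraction $\gamma/4$ of every $P$.

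By induction on $i$, the union of all marked bins has volume at least $1-(1-\gamma/4)^N$. On a marked bin of level $p_{i+1}$, Lemma A.2 gives $|u|\ge\eta_it_{b_i}\ge t_{p_{N+1}}$ outside a fraction $C\eta_i^{1/(2k)}\le2^{-c_2p_1}$. Summing over the maximal marked bins proves (A.7). □

The associated *distance test* chooses whichever of $\mathcal A_f,\mathcal A_g$ is nearer to $\bar Z^*$ in $\rho_{D,p_{N+1}}$. To analyze it, put $X=\mu+Y$. We have $E|X(s)-X(s')|\le C|s-s'|^{c_1}$. Assumption 1 and Jensen's inequality give

$$\rho_{D,b}(\bar Z^*-X)\le\varepsilon+t_b^{-1}\|\bar Z-X\|_1,\qquad E\|\bar Z-X\|_1\le\tau+Cn^{-\beta c_1}. \tag{A.8}$$

By the triangle inequality, the test is correct if $X$ lies in its own set and $\rho_{D,p_{N+1}}(\bar Z^*-X)$ is less than half the bound (A.7).

*Proof of Theorem 3.2(b).* Choose $B\ge1$ such that the ratio in (3.1) is at least $2/B$ for infinitely many $J$. Let $\mathcal J=\{j\ge1:w_j\le Bv_j\}$. For those $J$,

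$$v(\mathcal J\cap[1,J])\ge\sum_{j=1}^J(v_j-w_j/B)\ge B^{-1}\sum_{j=1}^Jw_j .$$

Thus $v(\mathcal J)=\infty$. Choose $N$ with $1-(1-c_B/4)^N>2\varepsilon$. Given a large $p_1$, successively set $a_i=2p_i$, choose $b_i$ with $v(\mathcal J\cap[a_i,b_i])\ge1$, and set $p_{i+1}=2b_i$.

Propositions A.4 and A.5 apply with $\gamma=c_B$ and $\alpha=1/2$. By (A.8), the worst error of the distance test has upper limit at most $\exp(-2^{c_2p_1})$ as $n\to\infty$. Now let $p_1$ increase sufficiently slowly with $n$. □

*Proof of Theorem 3.2(c).* After increasing $T$ and possibly exchanging $f$ and $g$, we may assume $\varrho\le1$. Then $\nu=\nu_f$. Put $\delta_j=1-\varrho(2^j)$ for $2^j\ge T$, and $\delta_j=0$ otherwise. The integral diverges exactly when $\sum\delta_j=\infty$. Splitting the integrals that define $v_j$ and $w_j$ into dyadic annuli gives, for large $j$,

$$v_j\ge c\min(\delta_{j-1},\delta_j)-C_T2^{-j},\qquad w_j\le C\sum_i2^{-c|i-j|}\delta_i+C_T2^{-j}.$$

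The sequence $\delta_j$ is bounded and eventually monotone. Hence

$$\sum_{j=1}^Jv_j\ge c\sum_{j=1}^J\delta_j-C_T,\qquad\sum_{j=1}^Jw_j\le C\sum_{j=1}^J\delta_j+C_T.$$

Also $v_j\le Cw_j$ by the Cauchy–Schwarz inequality. So (a) applies if $\sum\delta_j<\infty$, and (b) applies otherwise. □

### Part 6: Proof of Theorem 3.1(a)

Take $J$ from (3.2). For $\theta,\theta'\in\Theta$, put

$$\mathsf d(\theta,\theta')=\|G-G'\|+J|\nu-\nu'|,\qquad\delta=\min(1,\mathsf d(\theta,\theta')).$$

*Step 1: discrepancies.* Suppose $\delta\ge2^{-J/8}$ and $J$ is large. We show that

$$v_j\ge c\delta\quad\text{and}\quad w_j\le C\delta \tag{A.9}$$

for all integers $j$ in at least one of the intervals $[J/8,J/4]$ and $[J/2,J]$.

Assume $\omega=\nu'-\nu\ge0$. Under $\lambda=2^j\xi$, the measures $t_j^{-2}f_\theta\,d\lambda$ and $t_j^{-2}f_{\theta'}\,d\lambda$ become

$$f_{(\nu,G,4^{-j}\kappa)}(\xi)\,d\xi\qquad\text{and}\qquad4^{-j\omega}f_{(\nu',G',4^{-j}\kappa')}(\xi)\,d\xi .$$

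The map $\theta\mapsto\sqrt{f_\theta}$ into $L_2(\min(1,|\xi|)^{2k}d\xi)$ is bounded and Lipschitz, even when $\kappa$ ranges over $[0,K_0]$. This follows by differentiation, since $k>\nu_++2$. It proves (2.1), and it gives $w_j\le C(\delta+4^{-j})$ for $j\le J$.

Put $H=\det(G)^{-1/(2\nu)}G^{-1}$, and define $H'$ from $G'$ with the same $\nu$. The map $G\mapsto H$ is uniformly bi-Lipschitz on the parameter set, and $V(\nu,G,h)=I(\nu)(h^{\mathsf T}Hh)^\nu$. With $\zeta_j=4^{-j\omega/\nu}$, we obtain

$$v_j\ge c\|H-\zeta_jH'\|-C\omega4^{-j\omega}-C4^{-j}.$$

For $j\ge J/8$, we have $\omega4^{-j\omega}\le C\min(\omega,1/J)\le C\delta/J$. Both error terms are therefore $o(\delta)$.

Take $j\in[J/8,J/4]$ and $j'\in[J/2,J]$, and let $z=\max(\|H-\zeta_jH'\|,\|H-\zeta_{j'}H'\|)$. If $z$ is below a small constant, then $\zeta_j\ge c$ and $\zeta_j-\zeta_{j'}\le Cz$. It follows that $J\omega\le Cz$, and then that $\|H-H'\|\le Cz$. In all cases, therefore, $z\ge c\delta$. Since this holds for every pair $j,j'$, the bound $\|H-\zeta_jH'\|\ge c\delta$ holds throughout one of the intervals. This proves (A.9).

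*Step 2: pairwise tests.* By (A.9), Proposition A.4 applies with a fixed $B$. Choose $N$ with $1-(1-c_B/4)^N\ge1/2+\varepsilon_0$.

Suppose $\mathsf d(\theta,\theta')\ge C_*\varepsilon/J$, where $C_*$ is a large constant. Since $\varepsilon\ge e^{-c\Lambda}$ with $c$ small, Step 1 applies. In the interval it provides, choose $p_1,a_1,b_1,\dots,p_{N+1}$ with consecutive gaps at least $J/(30N)$. Then $v([a_i,b_i])\ge\varepsilon/\varepsilon_0$ if $C_*$ is large. Proposition A.5 applies with $\alpha=1/(30N)$ and $\gamma=c_B\varepsilon/\varepsilon_0$. By concavity in $\gamma$, the separation (A.7) is at least

$$(1-2^{-c_2J/8})\Big(1+\frac1{2\varepsilon_0}\Big)\varepsilon\ge(2+c)\varepsilon. \tag{A.10}$$

*Step 3: the estimator.* We use the classical Le Cam–Birgé passage from tests to estimators. Take an $e^{-\Lambda}$-net of $\Theta$ with at most $e^{C\Lambda}$ points. Run the distance test for each unordered pair with $\mathsf d\ge C_*\varepsilon/J$. Let $\hat\theta$ be a point that wins all its tests, or an arbitrary point if there is none.

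Let $\theta^\circ$ be the net point nearest to $\theta$. The synchronous coupling gives $X^\circ=\mu+Y_{f_{\theta^\circ}}$ with $E\|X-X^\circ\|_1\le Ce^{-\Lambda}$. By (3.2), $2^{J\nu_+}\le e^{\beta c_1\Lambda/2}$. Hence (A.8) and Markov's inequality show that, with probability at least $1-Ce^{-c\Lambda}$,

$$\rho_{D,J}(\bar Z^*-X^\circ)\le\varepsilon+e^{-\beta c_1\Lambda/4}=(1+o(1))\varepsilon, \tag{A.11}$$

simultaneously for all exponents $\nu\le\nu_+$ in the definition of $t_J$.

By a union bound, $X^\circ$ lies in the set belonging to $\theta^\circ$ in each of its tests, except with probability $e^{C\Lambda}\exp(-2^{c_2J/8})$. On these events, (A.10) and (A.11) imply that $\theta^\circ$ wins all its tests. Consequently $\mathsf d(\hat\theta,\theta^\circ)<C_*\varepsilon/J$. Since $J\asymp\Lambda$ and $\mathsf d(\theta,\theta^\circ)\le C\Lambda e^{-\Lambda}$, the result follows. □

### Part 7: Proof of Theorem 3.3

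We first record a property of $L_1$ fits. On a probability space, consider a linear space of functions satisfying $\sup|p|\le C'\int|p|$. Let $\hat p$ be an $L_1$ fit to $z$, and let $W$ have measure at most $b<1/(2C')$. For any $p_0$ in the space,

$$0\ge\int(|z-\hat p|-|z-p_0|)\ge(1-2bC')\int|\hat p-p_0|-2\int_{W^c}|z-p_0| .$$

Hence

$$\sup|\hat p-p_0|\le\frac{2C'}{1-2bC'}\int_{W^c}|z-p_0|. \tag{A.12}$$

Put $t_j=2^{-j\nu}$ with the true $\nu$, and put $\eta=\varepsilon/\Lambda$. If the constant in $\varepsilon\ge e^{-c\Lambda}$ is small, then $r\le J/4$, $4^{-J/4}\le\eta$ and $t_J\le\eta t_j$ for $j\le J/2$. With probability at least $1-Ce^{-c\Lambda}$, the following statements hold for all $j\in[J/4,J/2]$ and $h\in\mathcal H$.

- The set $W=\{|\bar Z^*-X|>t_J\}$ has volume at most $(1+o(1))\varepsilon$.
- On every bin of level $j+r$, $X$ is within $\eta t_j$ of a polynomial of degree at most $q$.
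- For every bin $P$ of level $j-r$, the distribution function of $|\Delta_{j,h}X|/\sigma_j(h)$ over $P^\circ$ is within $C\eta$ of that of $|N(0,1)|$ on $[0,2]$.

The first follows as in (A.11). The others follow from Lemma A.1(ii)–(iv), using a grid of mesh $\eta$ for the distribution functions. The union bounds are valid because $\eta2^{r\nu}$ and $\eta^22^r$ exceed $(\Lambda/\varepsilon)^2$ when $A$ is large. We work on this event.

We use dyadic stopping cubes, as in the Calderón–Zygmund decomposition. Fix $b$ with $2\varepsilon_1<b<1/(2C_q)$. Call a bin *heavy* if $W$ occupies more than a fraction $b$ of it. Let $U_l$ be the union of the heavy bins of levels at most $l$. The maximal heavy bins have disjoint interiors, so

$$|U_l|\le|W|/b\le\min(C\varepsilon,1/2-c).$$

Put $m_j=|U_{j+r}\setminus U_{j-r}|$. Since the sets $U_l$ increase,

$$\sum_jm_j\le Cr\varepsilon. \tag{A.13}$$

By Markov's inequality, more than half of the bins $P$ of level $j-r$ lie outside $U_{j-r}$ and have at most a fraction $Cm_j$ of their volume in $U_{j+r}$.

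On every bin of level $j+r$ that is not heavy, (A.12) gives $|\hat X_j-X|\le C\eta t_j$. For each $P$ in the majority just found, it follows that $|\Delta_{j,h}(\hat X_j-X)|\le C\eta t_j$ outside a fraction $Cm_j$ of $P^\circ$. Now $\sigma_j(h)\asymp t_j$, and $|N(0,1)|$ has positive density at its median. The two medians in Section 2.1 therefore give

$$|\log\hat\sigma_j^2(h)-\log\sigma_j^2(h)|\le C(\eta+m_j)$$

whenever $m_j$ is below a small constant. By (A.13), the remaining indices form a fraction at most $Cr\varepsilon/J=o(1)$.

Apply (A.12) once more, to affine functions on the integers in $[J/4,J/2]$ with the uniform measure. By (2.1) and (A.13), the fitted line is uniformly within $Cr\varepsilon/J$ of $\log V(\nu,G,h)-j\nu\log4$ on that interval. Its slope thus has error at most $Cr\varepsilon/J^2$, and its intercept has error at most $Cr\varepsilon/J$.

Finally, $(\log V(\nu,G,h))_{h\in\mathcal H}$ is Lipschitz in $\nu$ and uniformly bi-Lipschitz in $G$. Hence $\|\hat G-G\|+\Lambda|\hat\nu-\nu|\le Cr\varepsilon/\Lambda$. □
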